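\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Op}{O_\prec}

\title{$L_2$ regularization takes wide ReLU networks\\ beyond kernel methods at time $c/\lambda$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
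\maketitle

\begin{abstract}
Networks trained with a small $L_2$ coefficient $\lambda$ have been observed to reach their best accuracy at a time proportional to $1/\lambda$. This accuracy does not depend on $\lambda$, and yet it exceeds the accuracy at $\lambda=0$.
We prove that this behavior occurs in a two-layer ReLU network of polynomial width, initialized in the kernel regime and trained by unmodified gradient flow on $N=d^\kappa$ noisy samples in dimension $d$.
For single-index and XOR targets any $\kappa\in(9/5,2)$ is allowed, a range in which kernel methods learn only affine functions.
We compute the test error through the transition.
The network first memorizes the data. At time $c/\lambda$, with an explicit $c$, it learns the quadratic part of the target, with eigenvalues soft-thresholded at a level proportional to $e^{-2\lambda t}$.
The result follows from a closed equation for the trajectory that holds for decreasing $L_2$ schedules.
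Within its range, this equation also proves the rule $\lambda\approx c/T$ for a training budget $T$, and shows that a schedule can be faster than every constant $\lambda$ by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A small penalty $\frac\lambda2\|\theta\|_2^2$ barely changes the training loss of an overparameterized network, but it can change the test loss a great deal.
Lewkowycz and Gur-Ari \cite{LG} measured this effect on several architectures and found three regularities.
The best test accuracy arrives at a time $t_*\approx c/\lambda$.
It improves as $\lambda$ decreases, and then stops depending on $\lambda$.
Its limiting value is often better than the accuracy at $\lambda=0$.
From these they derived the rule $\lambda=c/T$ for a training budget $T$, and a decreasing schedule called \textsc{Auto}$L_2$.

Their theory explains the time scale: at infinite width, the penalty makes the Neural Tangent Kernel (NTK) \cite{JGH} decay exponentially.
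But a network with a decaying kernel is still a kernel method, so this theory cannot produce a gain over kernel methods.
They left both finite width and generalization open.
We treat these two questions together, for two-layer ReLU networks on high-dimensional data.

\subsection{Our contribution}

We train both layers by gradient flow on a fixed sample of size $N\ll d^2$, from a random initialization in NTK scaling.
The width $n$ and the training time can both be taken polynomial in $d$.
\begin{enumerate}
\item At $\lambda=0$ the network never learns more than an affine function. For $\lambda>0$ the same holds until time $c_*/\lambda$, where $c_*=\frac12\log(\sqrt n\,d/N)$ at unit initialization scale.
\item For every sufficiently small $\lambda>0$, the network learns the quadratic part of the target to any fixed accuracy at time $(1+o(1))c_*/\lambda$, while it continues to fit the noisy labels. No kernel method can do this.
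\item The test error through this transition is an explicit function of $\lambda t$. The initialization scale only shifts this curve. Larger values of $\lambda$ learn sooner and leave an explicit bias.
\end{enumerate}

\paragraph{Applications.}
We prove the rule $\lambda\approx c_*/T$, and we prove that decaying $\lambda$ is faster than keeping it constant.
Both comparisons are made within the time range of our analysis, which ends after the transition.

\paragraph{Theoretical contribution.}
We reduce the trajectory to one scalar equation for each quadratic mode of the target.
Two obstacles stand in the way.
Each neuron changes sign on a large number of reused samples, and the tangent kernel changes by more than its smallest eigenvalue.
Also, the signal grows out of weight components of size $d^{-1/2}$, and errors are amplified along with it.
We prove a uniform second-order expansion for ReLU networks that gains from averaging over neurons.
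We then use it in a stability argument that loses only this amplification.

\paragraph{Related works.}
Delayed generalization of this kind is now called grokking \cite{Power}.
Lyu et al.\ \cite{Lyu} show that smooth homogeneous models pass from a kernel solution to approximate KKT points, with consequences for diagonal linear networks and matrix completion.
Boursier et al.\ \cite{BPD} identify the slow phase as norm minimization on the set of interpolants.
Xu, Vardi and Safran \cite{XVS} prove grokking from start to finish in ridge regression.
Recent work on nonlinear networks describes the stages of training under assumptions on the trajectory \cite{XLZX}, or solves reduced and symmetrically initialized models of modular addition \cite{Pracher,Kim}.
We know of no earlier theorem that gives the test error of a randomly initialized ReLU network as $L_2$ regularization drives it out of the kernel regime.

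Wei et al.\ \cite{Wei} separate the global minimizer of the regularized loss from the NTK; their optimization guarantee needs added noise and infinite width.
Mahankali et al.\ \cite{Mah} obtain a separation for projected gradient flow with a quartic activation and $d^{3.1}$ samples, and ask about ReLU and about fewer samples.
Glasgow \cite{Glasgow} learns XOR from $\tilde O(d)$ samples, fewer than we need, using fresh minibatches and a small initialization.

We use several earlier ideas.
The high-degree part of a kernel acts as a ridge \cite{GMMM,MZ}.
The second-order expansion of a network can outperform the first-order one \cite{BL}.
Coupling errors should be compared with the growth of the signal \cite{LMZ,Mah}.
A hyperbolic sine law like ours governs diagonal linear networks \cite{Wood}, where weight decay makes its scale decay \cite{JB}.
Soft-thresholded spectra appear at the minimizers of regularized quadratic networks \cite{Def}.

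\section{Performance and time scales}

\paragraph{Data.}
Throughout, $d\to\infty$.
The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\bR^d$.
The label $y$ may be noisy, and each of its moments is bounded uniformly in $d$.
Let $f_*(x)=\E[y|x]$, and let $P_k$ be the projection onto spherical harmonics of degree $k$.
Our only structural assumption is that the quadratic part has fixed rank $p$:
\begin{equation}
P_2f_*(x)=\sum_{a=1}^pA_a\big((v_a\cdot x)^2-1\big).
\end{equation}
Here the $v_a$ are orthonormal, the $A_a$ converge to nonzero limits, and the $|A_a|$ take at most $r$ distinct values.
Let $A_{\min}=\lim\min_a|A_a|$.
Single-index targets and the XOR target $\mathrm{sign}(x^{(1)}x^{(2)})$ have $r=1$.
We draw $N=\lfloor d^\kappa\rfloor$ independent samples, where
\begin{equation}\label{eq:kappa}
2-\frac1{2r+3}<\kappa<2 .
\end{equation}

\paragraph{Network.}
Let $f(x)=n^{-1/2}\sum_{j=1}^na_j\sigma(w_j\cdot x)$, with $\sigma$ the ReLU.
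We use the usual symmetric initialization, which makes $f_0=0$.
Draw $n/2$ independent uniform unit vectors, and use each as $u_j^0$ for a pair of neurons with signs $s_j=\pm1$.
Set $w_j=\varsigma u_j^0$ and $a_j=\varsigma s_j$, where $\varsigma>0$ is fixed.
All parameters follow gradient flow on $\frac1{2N}\sum_i(f(x_i)-y_i)^2+\frac{\lambda(t)}2\|\theta\|_2^2$.
We allow any absolutely continuous solution, with $\sigma'(0)\in[0,1]$ chosen freely for each neuron, sample and time.
The schedule $\lambda(t)$ is nonincreasing, with values in $[0,d^\gamma/\sqrt n]$.
Here $\gamma>0$ is a small constant that depends only on $\kappa$ and $r$.

Define
\begin{equation}
c_*=\frac12\log\frac{\varsigma^2\sqrt n\,d}{N},\qquad
\beta(t)=\exp\Big(2\int_0^t\lambda-2c_*\Big),
\end{equation}
and let $t_0\le\infty$ be the first time at which $\beta=1$.
Fix any constant $C_\star$, and call a time $t$ \emph{admissible} if
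\begin{equation}\label{eq:adm}
\beta(t)\le d^\gamma\quad\text{and}\quad\min\big\{\beta(t),\,(t-t_0)_+/\sqrt n\big\}\le C_\star\log d .
\end{equation}
The width is $n=2\lfloor d^W\rfloor$, where $W$ is any constant that is large enough in terms of $C_\star$ and the second moment of $y$.
All results about the network hold on one event whose probability tends to 1, simultaneously for all schedules, solutions and admissible times.

\paragraph{The test error.}
Let $\cR(t)=\|f_t-f_*\|_{L^2}^2$. Define two thresholds and an error curve:
\begin{equation}
\vartheta_t=\frac{\sqrt{2\pi}}{16}\,\frac{\log(d^2/N)}{\beta(t)},\qquad
\vartheta_\lambda=\lambda\sqrt{\frac{\pi n}2},\qquad
\cS(\vartheta)=\|P_{\ge3}f_*\|_{L^2}^2+2\sum_a\min(|A_a|,\vartheta)^2 .
\end{equation}
The largest value of this curve is $\cS(\infty)=\|P_{\ge2}f_*\|_{L^2}^2+o(1)$, the error of the best affine function.

\begin{theorem}\label{thm:curve}
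Let $\lambda$ be constant in time, and let $t$ be admissible.
\begin{enumerate}
\item[(a)] $\cR(t)\ge\cS(\vartheta_t+\vartheta_\lambda)-o(1)$. In particular $\cR(t)\ge\cS(\infty)-o(1)$ for $t\le c_*/\lambda$, and for all $t$ if $\lambda=0$.
\item[(b)] Suppose that $\lambda>0$, $\lambda\sqrt n\log d\to0$ and $\beta(t)\le C_\star\log d$. The training loss is $o(1)$ once $t\gg N/d$. For $t\ge c_*/\lambda$,
\[
\cR(t)=\cS(\vartheta_t)+o(1).
\]
\item[(c)] Suppose that $\vartheta_\lambda$ is a positive constant and $\beta(t)=d^{\gamma'}$, with $\gamma'>0$ fixed. Let $\bar\vartheta=\vartheta_\lambda(1+(2-\kappa)/\gamma')$. Up to $o(1)$, mode $a$ contributes $2\vartheta_\lambda^2$ to $\cR(t)-\cS(0)$ if $\lim|A_a|>\bar\vartheta$, and it contributes $2A_a^2$ if $\lim|A_a|<\bar\vartheta$.
\end{enumerate}
\end{theorem}

For any fixed $\varepsilon>0$, part (b) with $C_\star\ge1/\varepsilon$ gives error $\cS(\varepsilon)+o(1)$ at the time
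\begin{equation}
t_*=\frac1{2\lambda}\log\left(\frac{\sqrt{2\pi}}{16}\,\frac{\varsigma^2\sqrt n\,d}{\varepsilon N}\,\log\frac{d^2}N\right).
\end{equation}
This error depends on neither $\lambda$ nor $\varsigma$.
For a quadratic target it is at most $2p\varepsilon^2+o(1)$, although the network fits the label noise.
For XOR with randomly flipped labels, the proof shows that after the transition $f_t$ approaches a positive multiple of $x^{(1)}x^{(2)}$, so its accuracy tends to the Bayes accuracy.

The following standard dimension bound \cite{Hsu} shows that kernel methods stay at $\cS(\infty)$.
Theorem~\ref{thm:curve}, in contrast, holds for every orientation of the target.

\begin{proposition}\label{prop:kernel}
Let $\hat f$ lie in the span of $N$ functions chosen without using the labels, as every kernel predictor does.
If the target is composed with a uniformly random rotation, then $\E\|\hat f-f_*\|_{L^2}^2\ge\cS(\infty)-o(1)$.
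\end{proposition}

\section{Applications}

In this section $\varepsilon>0$ is a sufficiently small constant, $C_\star\ge1/\varepsilon$, and $T=c_*\sqrt{\pi n/2}\,/\varepsilon$.

\paragraph{Optimal $L_2$.}
Under a fixed budget, a small $\lambda$ does not reach the transition and a large $\lambda$ leaves a bias.

\begin{corollary}\label{cor:opt}
Let $\lambda=(1+b)c_*/T$ with $b\ge-1$ fixed, and let $\cR_{\rm best}$ be the smallest error over admissible $t\le T$.
If $b\le0$, then $\cR_{\rm best}\ge\cS(\infty)-o(1)$.
If $b>0$, then $\cR_{\rm best}\ge\cS((1+b)\varepsilon)-o(1)$, with equality up to $o(1)$ when $2\varepsilon/A_{\min}\le b\le1$.
\end{corollary}

The best coefficient is therefore $(1+O(\varepsilon))\,c_*/T$, which is the rule proposed in \cite{LG}.

\paragraph{$L_2$ schedules.}
\textsc{Auto}$L_2$ starts with a large coefficient and lowers it during training.
A schedule with a single drop already has a provable advantage.

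\begin{corollary}\label{cor:auto}
Let $\lambda(t)=d^\gamma/\sqrt n$ until $\vartheta_t=\varepsilon$, and let $\lambda(t)=0$ afterwards.
Then $\cR(t)=\cS(\varepsilon)+o(1)$ for all $t\ge\sqrt{\pi n/2}\,\log(d^2/N)/A_{\min}$.
No constant $\lambda$ attains this error at an admissible time before $(1-o(1))T$.
\end{corollary}

The first of these times does not depend on $\varepsilon$, while $T$ is proportional to $1/\varepsilon$.

\section{Theoretical results}

The statements above all follow from our main result, which describes the trajectory.
Let $\phi=(2\pi)^{-1/2}$.

\begin{theorem}\label{thm:ode}
For every schedule there are functions $h_a(t)$ with $h_a(0)=0$ such that, uniformly over admissible times,
\begin{gather}
\sqrt n\,\frac{dh_a}{dt}=2\phi\,(A_a-Q_a)-\frac{h_a}{4\beta}+o(1),\qquad
Q_a=\frac{\phi N}{2d^2\beta}\,\sinh 2h_a ,\label{eq:ode}\\
\Big\|P_{\ge2}f_t-\sum_aQ_a(t)\big((v_a\cdot x)^2-1\big)\Big\|_{L^2}=o(1).\label{eq:fun}
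\end{gather}
Each $h_a$ has the sign of $A_a$, with $|h_a|\le C\beta$ and $|Q_a|\le|A_a|+o(1)$.
If $\beta(t)\ge1$, then also $\|P_{\le1}(f_t-f_*)\|_{L^2}=o(1)$.
The root mean square training error is at most $C\big(N/(dt)+\sqrt n\,\lambda(0)\beta(t)\big)$.
\end{theorem}

The proofs are in the supplementary material. Here we explain where the terms come from.

\paragraph{The mechanism.}
By homogeneity, shrinking the weights is equivalent to multiplying the labels by the growing factor $\beta$.
When $N\ll d^2$, the nonlinear part of the tangent kernel acts on the sample as a multiple of the identity.
It memorizes the labels, and this gives the term $h_a/4\beta$.
Because the labels keep growing, the network has to keep memorizing.
The accumulated residual is correlated with $(v_a\cdot x)^2$, and so it stretches neuron $j$ by the factor $e^{s_jh_a}$ in the direction $v_a$.
The two signs together give the hyperbolic sine.
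For small $\lambda$ we have $h_a\approx8\phi\beta(A_a-Q_a)$.
The coefficient $Q_a$ is of order one only when $|h_a|\approx\frac12\log(d^2/N)$, and this fixes $|A_a-Q_a|$ at $\vartheta_t$.

\paragraph{Comparison with infinite width.}
Replacing $\sinh2h$ by $2h$ in \eqref{eq:ode} gives a model with an exponentially decaying kernel, as in \cite{LG}.
In that model $Q_a=O(N/d^2)$ at all times.
The whole gain in test error therefore comes from the nonlinear terms.
The scale $\lambda\sim n^{-1/2}$ at which the bias $\vartheta_\lambda$ appears agrees with the fixed point calculation for linear networks in \cite{LG}.

\section{Discussion}

For two-layer ReLU networks, one equation accounts for the $1/\lambda$ time scale, the plateau in performance at small $\lambda$, the gap to $\lambda=0$, and both tuning proposals of \cite{LG}.
An arbitrarily small penalty changes the number of samples that a wide network needs by a power of the dimension.

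The result has clear limits.
It concerns squared loss, gradient flow, and a width that is a large power of $d$.
The lower bound in \eqref{eq:kappa} comes from our error estimates, and we expect \eqref{eq:ode} to hold for every $\kappa>1$.
We prove nothing beyond the admissible times.
In particular we do not decide whether the components of degree three and higher are learned later, or whether the error eventually rises again.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary material}
\appendix

\section{Details of theoretical results}

Lemmas~\ref{lem:basic}--\ref{lem:semi} concern the initialization, and Lemmas~\ref{lem:flip} and~\ref{lem:lin} expand the network to second order.
Lemmas~\ref{lem:modes} and~\ref{lem:ref} construct a reference trajectory, and Lemma~\ref{lem:stab} shows that gradient flow follows it.
The proofs of the theorems come last.

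\subsection{Notation and rescaling}

Put $\delta=\sqrt{d/N}$, $m=N/d^2$ and $L=\log d$, so that $\delta\sqrt m=d^{-1/2}$.
By \eqref{eq:kappa},
\begin{equation}\label{eq:iota}
\delta^{3/2}m^{-r/2}\asymp d^{-1/2-3\iota},\qquad 3\iota:=\tfrac14(\kappa-1)-\tfrac12(r+1)(2-\kappa)\in(0,\tfrac14).
\end{equation}
We write $X\prec Y$, or $X=\Op(Y)$, if $|X|\le d^{C\gamma}Y$ with probability $1-O(d^{-D})$ for every $D$, where $C$ depends only on $r$.
Bounds on all moments of $X/Y$ imply this, and polynomially many such statements hold simultaneously.
We choose $\gamma$ small compared with $\iota$ and $2-\kappa$.
Elsewhere $c,C$ denote positive constants.

Write $\Eh$ and $\Ph$ for the average and the frequency over the sample, and $\|\alpha\|_N^2=\Eh|\alpha|^2$.
Let $\bar x=(1,x)$, $\psi_a=(v_a\cdot x)^2$ and $\psi_0=x^{(1)}x^{(2)}$.
A \emph{field} $T$ assigns a vector $T_j$ to each neuron.
We write $\av\cdot$ for the average over neurons and $\|T\|^2=\av{|T|^2}$.
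For matrices, $\|\cdot\|$ is the operator norm.
A field is \emph{$b$-flat} if for all $i,j$,
\[
|T_j|\prec b,\qquad|T_j\cdot x_i|\prec b,\qquad|T_j\cdot u_j^0|\prec\delta b .
\]
For $\alpha\in\bR^N$ and a field $T$, define
\[
g_\alpha(u)=\Eh[\alpha\,\sigma'(u\cdot x)\,x],\qquad B_\alpha=\Eh[\alpha\,xx^\top],\qquad (J_0T)(x)=\av{\sigma'(u^0\cdot x)\,T\cdot x},
\]
and let $g^0_\alpha$ be the field $g_\alpha(u^0_j)$.

Set $w_j=\varsigma e^{-\int\lambda}u_j$ and $a_j=\varsigma e^{-\int\lambda}s_j(1+\xi_j)$.
Then $f=MF$, where $M=1/(\delta^2\beta)$ and $F=\av{s(1+\xi)\sigma(u\cdot x)}$.
Primes denote derivatives in the time $\tau$ defined by $d\tau=dt/(\sqrt n\beta)$.
Gradient flow becomes
\begin{equation}\label{eq:flow}
(\xi,u)'=s\,J^*\alpha,\qquad\alpha=\beta(y-f)=\beta y-\delta^{-2}F,\qquad F'=JJ^*\alpha,
\end{equation}
where
\[
J(\zeta,T)=\av{\zeta\,\sigma(u\cdot x)+(1+\xi)\sigma'(u\cdot x)\,T\cdot x},\qquad
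J^*\alpha=\big(u\cdot g_\alpha(u),\,(1+\xi)g_\alpha(u)\big).
\]
The last identity in \eqref{eq:flow} holds for almost every $\tau$ and any choice of $\sigma'(0)$, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

\subsection{The initialization}

\begin{lemma}\label{lem:basic}
The following hold with probability $1-O(d^{-D})$ for every $D$.
\begin{enumerate}
\item[(a)] The quantities $y_i$, $v_a\cdot x_i$, $\sqrt d\,v_a\cdot u^0_j$, $x_i\cdot x_l/\sqrt d$ for $i\ne l$, and $\sqrt d\,u_j^0\cdot u_k^0$ for $j,k$ in different pairs are $\Op(1)$. Also $\|y\|_N+\|\psi_a\|_N\le C$ and $\|\Eh[\bar x\bar x^\top]-I\|=o(1)$. No hyperplane through the origin contains $d$ inputs.
\item[(b)] For all $T\in\bR^d$ and all sets $S$ of samples, $\sum_{i\in S}(T\cdot x_i)^2\le C(d+L|S|)|T|^2$. The terms with $|T\cdot x_i|>L|T|$ sum to at most $Cd|T|^2$.
\item[(c)] For $b,b'\ge\delta$ and $j,k$ in different pairs, $\Ph(|u_j^0\cdot x|\le b)\le Cb$ and $\Ph(|u_j^0\cdot x|\le b,\,|u_k^0\cdot x|\le b')\le Cbb'$. For every $x$ on the sphere, $\av{1\{|u^0\cdot x|\le b\}}\le Cb$.
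\item[(d)] The averages $\av{u^0u^{0\top}}$, $\av{\sigma'(u^0\cdot x)u^0}$ and $\av{\sigma'(u^0\cdot x)\sigma'(u^0\cdot x')}$ are within $d^{-20}$ of their expectations, uniformly in $x,x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) consists of standard moment and covariance bounds.
The first claim of (b) is the norm bound for a matrix with independent sub-Gaussian rows, with a union bound over $S$.
For the second, let $S$ be the set of those terms and use $|S|L^2|T|^2\le\sum_{S}(T\cdot x_i)^2$.
The first two claims of (c) are Chernoff bounds over dyadic $b,b'$, since $bb'N\ge d$.
The rest is uniform convergence over VC classes of dimension $O(d)$, with $n$ a large power of $d$.
\end{proof}

The errors in (d) are far below every error term that follows, and we omit them.
The first two expectations are $I/d$ and $\phi_dx/d$, where $\phi_d=\phi+O(1/d)$.
The third gives
\begin{equation}\label{eq:K}
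J_0g^0_\alpha=\delta^2K\alpha,\qquad K(x,x')=\zeta\Big(\frac14+\frac{\arcsin\zeta}{2\pi}\Big),\quad\zeta=\frac{x\cdot x'}d ,
\end{equation}
where $K$ also denotes the matrix $[K(x_i,x_l)]$.
The part of $K$ of degree at most one is $K_{\le1}=\bar k+\zeta/4$, with $\bar k=\frac1{2\pi d}+O(d^{-2})$. The rest is
\begin{equation}\label{eq:Krest}
K-K_{\le1}=\tfrac1{2\pi}(\zeta^2-1/d)+O(\zeta^4+d^{-2}).
\end{equation}

\begin{lemma}\label{lem:kernel}
On the sample, write $K=K_{\le1}+\frac14I+\cE$.
With probability $1-O(d^{-D})$ we have $K\succeq c_0I$, for an absolute constant $c_0>0$.
The matrices $\cE$, $[\zeta_{il}^2-1/d]$ and $[\zeta_{il}^k]$ for $k\ge3$ have norm $\Op(1)$, uniformly in $k$, and $\|\cE\|\to0$ in probability.
For every field $T$,
\[
\|P_{\ge2}J_0T\|_{L^2}\le Cd^{-1/2}\|T\|,\qquad\|P_{\ge2}J_0T\|_N\prec\delta\|T\| .
\]
\end{lemma}
\begin{proof}
The Taylor coefficients of $K$ are nonnegative, so $K\succeq c[\zeta_{il}^6]$.
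This matrix has unit diagonal, and its off-diagonal row sums are $\Op(Nd^{-3})$.

The matrix $[\zeta^2_{il}-1/d]$ is the Gram matrix of the independent vectors $(x_ix_i^\top-I)/d$.
They have norm at most one and covariance $O(d^{-2})$, so the matrix Chernoff bound gives norm $\Op(1)$.
By \cite[Proposition 3]{GMMM}, this matrix tends to $I$ in operator norm, in probability, when $N\le d^{2-c}$.
The off-diagonal remainder in \eqref{eq:Krest} has row sums $\Op(m)$, which gives both claims on $\cE$.
Entrywise multiplication by the correlation matrix $[\zeta_{il}]$ does not increase the operator norm.
Since $\zeta^3=\zeta(\zeta^2-1/d)+\zeta/d$ and $\|[\zeta_{il}]\|\le CN/d$, the claim for $k\ge3$ follows.

Finally, the Gram kernel of $P_{\ge2}J_0$ is $d(K-K_{\le1})$.
By \eqref{eq:Krest} it has norm $O(1/d)$ on $L^2$. On the sample it acts as $\delta^2(\frac14I+\cE)$.
\end{proof}

\begin{lemma}\label{lem:khin}
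Let $\alpha$ depend only on the data, and let $u\sim\mathcal N(0,I/d)$ be independent of the data. Then
\begin{align*}
\Eh[\alpha\,\sigma'(u\cdot x)]&=\tfrac12\Eh\alpha+\phi\,\Eh[\alpha x]\cdot u+\Op(N^{-1/2}\|\alpha\|_N),\\
\Eh[\alpha\,\sigma(u\cdot x)]&\prec|\Eh[\alpha\bar x]|+N^{-1/2}\|\alpha\|_N .
\end{align*}
\end{lemma}
\begin{proof}
The variables $u\cdot x_i$ are standard Gaussians with correlations $\zeta_{il}$.
Expand $\sigma'$ and $\sigma$ in Hermite polynomials.
The term of degree $k$ has second moment proportional to $N^{-2}\alpha^\top[\zeta_{il}^k]\alpha$, and $\sigma'$ has no term of degree two.
Lemma~\ref{lem:kernel} therefore gives both bounds in $L^2(u)$.

Fix an even $q$. Hypercontractivity extends the bounds to $L^q$ for the degrees below $10q$.
Let $\varphi$ be the remaining Hermite tail, and expand $\E(\sum_i\alpha_i\varphi(u\cdot x_i))^q$.
The terms in which every index is repeated total at most $C_q|\alpha|^q$.
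If an index $i$ occurs once, condition on the other Gaussians in that term.
The projection of $u\cdot x_i$ onto them has standard deviation at most $d^{-1/3}$, so the conditional mean of $\varphi(u\cdot x_i)$ has $L^2$ norm at most $d^{-10q/3}$.
These terms total at most $C_qN^{q/2}d^{-10q/3}|\alpha|^q\le C_q|\alpha|^q$.
\end{proof}

Let $\mu$ be the spectral measure of $K$ at $\psi_0$, and define
\[
\sk(\tau)=2\phi\,\Eh[\psi_0e^{-\tau K}\psi_0]=2\phi\int e^{-\tau z}\mu(dz).
\]
Removing the empirical affine fit changes $\psi_0$ by $o(1)$ in $\|\cdot\|_N$, and $K_{\le1}$ annihilates what remains.
By Lemma~\ref{lem:kernel}, $\mu$ is therefore supported in $[c_0,N]$ and converges weakly, in probability, to the unit mass at $1/4$.

\begin{lemma}\label{lem:semi}
Let $(\psi,A_\psi)$ be $(y,\sum_aA_av_av_a^\top)$ or $(\psi_a,v_av_a^\top)$.
Let $\alpha=e^{-\tau K}\psi$ and $\chi(\tau)=e^{-c_0\tau/2}\min(N,1/\tau)$.
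Uniformly in $\tau$, the field $g^0_\alpha$ is $\delta\chi$-flat, and
\begin{gather*}
\|\alpha\|_\infty\prec\chi,\qquad|\Eh[\alpha\bar x]|\prec\delta^2\chi,\\
\|\phi B_\alpha-\sk A_\psi\|\prec\delta\chi,\qquad\max_{a,j}|v_a\cdot(g_\alpha(u^0_j)-\sk A_\psi u_j^0)|\prec\delta^2\chi .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\Gamma$ bound the triangle with vertex $c_0/2$, sides at angles $\pm\pi/4$, and base on $\mathrm{Re}\,z=2N$.
Then $\int_\Gamma|e^{-\tau z}||dz|\le C\chi(\tau)$.
By Cauchy's formula it suffices to prove the bounds for $\alpha=G\psi$, where $G=(K-z)^{-1}$ and $z\in\Gamma$, with $\chi$ replaced by $1$ and $\sk$ by $2\phi\Eh[\psi_0G\psi_0]$.
By continuity we may take $z$ in a polynomial grid with $|\mathrm{Im}\,z|\ge d^{-10}$.
Then $\|G\|\le d^{10}$ always, so exceptional events do not affect moments.
Outside them, $|z'-z|\ge c(z'+|z|)$ for every eigenvalue $z'$ of $K$ or of a principal submatrix.

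\emph{The predictor.}
For any vector $\psi$ we have $\|\alpha\|_N+\|K\alpha\|_N\le C\|\psi\|_N$, and hence $\|K_{\le1}\alpha\|_N\prec\|\psi\|_N$.
Since $K_{\le1}\alpha$ is the affine function $\delta^{-2}(d\bar k\,\Eh\alpha+\frac14\Eh[\alpha x]\cdot x)$, we get $|\Eh[\alpha\bar x]|\prec\delta^2\|\psi\|_N$.
By \eqref{eq:Krest}, the predictor $\hat\psi(x)=\sum_iK(x,x_i)\alpha_i$ is the sum of this affine function, a traceless quadratic form of Frobenius norm $\Op(\sqrt m\|\psi\|_N)$, and a remainder of $L^q$ norm $O(m\|\psi\|_N)$. Thus
\begin{equation}\label{eq:pred}
\|\hat\psi\|_{L^q}\prec\|\psi\|_N\quad\text{for every fixed }q.
\end{equation}

\emph{Leaving out one sample.}
A subscript $-i$ means that sample $i$ is removed. Block inversion gives
\[
G=G_{-i}+G_{ii}\,\pi_i\pi_i^\top,\qquad\pi_i=Ge_i/G_{ii},\qquad\pi_i\cdot\psi=\psi_i-\hat\psi_{-i}(x_i),
\]
where $e_i$ is a coordinate vector.
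Hence $\alpha_i=G_{ii}(\psi_i-\hat\psi_{-i}(x_i))$.
Since $|G_{ii}|\le C/|z|$, \eqref{eq:pred} gives $\|\alpha\|_\infty\prec1/|z|$, and $\|K\alpha\|_\infty=\|\psi+z\alpha\|_\infty\prec1$.
The Schur complement formula gives $|1/G_{ii}|\le|z|+CK_{ii}$, so the matrix with columns $\pi_i$ has norm at most $C$.

\emph{Concentration of $B=B_\alpha$.}
We apply the matrix Efron--Stein inequality \cite[Theorem 4.2]{PMT} to the real and imaginary parts.
For a symmetric matrix $B$ depending on independent samples, let $B^{(i)}$ be its value when sample $i$ is redrawn, and let $V=\frac12\sum_i\E[(B-B^{(i)})^2\,|\,\text{data}]$.
The inequality states that $\E\,\mathrm{tr}(B-\E B)^{2q}\le(4q)^q\,\E\,\mathrm{tr}V^q$.

We have $V\preceq\sum_i(D_i^2+\E_iD_i^2)$, where $\E_i$ averages over sample $i$ and $D_i$ is the real or imaginary part of
\[
B-B_{-i}=\frac{\alpha_i}N\Big(Y_i+\sum_{l\ne i}\pi_{il}Y_l\Big),\qquad Y_l=x_lx_l^\top .
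\]
For a positive semidefinite $\Sigma$ we have $\sum_{l,l'}\Sigma_{ll'}Y_lY_{l'}\preceq\|\Sigma\|\sum_lY_l^2\preceq CNd\|\Sigma\|I$.
With the bound on $(\pi_i)$, this gives $\|\sum_iD_i^2\|\prec d/N$.
For $\E_iD_i^2$ we use $\E_iY_i^2=dI$, together with the following consequence of \eqref{eq:pred}: for every unit vector $\psi'\in\bR^N$, $\E_i|\sum_{l\ne i}\pi_{il}\psi'_l|^2\prec1/N$.
So $\|\E_iD_i^2\|\prec d/N^2$.
Hence $\|V\|\prec\delta^2$ and $\|B-\E B\|\prec\delta$.

\emph{The mean.}
By exchangeability, $\E B=\E[\psi(x_1,y_1)\,U(x_1)]$ with $U(x_1)=\E[\sum_lG_{1l}Y_l\,|\,x_1]$.
By rotation invariance, $U(x)$ is a linear combination of $xx^\top$ and $I$.
So the traceless part of $\E B$ is a multiple of the traceless part of $A_\psi$, with a factor that does not depend on $\psi$.
Applying the same argument to $\psi_0$, and reading off the $(1,2)$ entry, shows that this factor is $2\Eh[\psi_0G\psi_0]+\Op(\delta)$.
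Since $\mathrm{tr}B/d=\Eh\alpha\prec\delta^2$, the bound on $B_\alpha$ follows.

\emph{The field.}
Write $u_j^0=u/|u|$ with $u$ Gaussian, so that $|u|=1+\Op(d^{-1/2})$.
For $T\in\bR^d$ depending only on the data, Lemma~\ref{lem:khin} applied to $\alpha\,(T\cdot x)$ gives
\[
T\cdot g_\alpha(u_j^0)=\tfrac12T\cdot\Eh[\alpha x]+\phi\,T^\top B_\alpha u+\Op(N^{-1/2}|T|).
\]
Coordinate vectors $T$ give $|g_\alpha(u^0_j)|\prec\delta$.
The choice $T=v_a$ gives the last claim, because $N^{-1/2}\le\delta^2$.
For $T=x_i$ the last two terms are $\Op(\delta)$.
Multiplying by $\sigma'(u_j^0\cdot x_i)$ and averaging over $j$ gives $\frac14x_i\cdot\Eh[\alpha x]=\delta^2(K\alpha)_i+\Op(\delta)$, so the first term is $\Op(\delta)$ too.
Finally, $u_j^0\cdot g_\alpha(u_j^0)=\Eh[\alpha\sigma(u_j^0\cdot x)]\prec\delta^2$ by Lemma~\ref{lem:khin}.
\end{proof}

\subsection{Changes of the activation pattern}

For fields $\Delta$ and $T$, let $\eta_j(x)=\sigma'((u_j^0+\Delta_j)\cdot x)-\sigma'(u_j^0\cdot x)$ and
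\[
\Xi^\Delta_T(x)=\av{\eta(x)\,T\cdot x},\qquad
\cQ^\Delta_T(x)=\phi\av{(\Delta\cdot x)(T\cdot x)-(\Delta\cdot u^0)(T\cdot u^0)} .
\]
The next two lemmas hold simultaneously for all fields and all choices of $\sigma'(0)$.
They can therefore be applied to fields that depend on the data.

\begin{lemma}\label{lem:flip}
(a) $\|\Xi^\Delta_T\|_N\prec\av{|T|(|\Delta|+\delta)}+n^{-1/2}\|T\|$.

(b) If $|\Delta_j|\le1/10$ whenever $T_j\ne0$, then
\[
\|\Xi^\Delta_T-\cQ^\Delta_T\|_{L^2}+\Eh|\Xi^\Delta_T-\cQ^\Delta_T|\prec\av{|T|(|\Delta|+\delta)^{3/2}}+n^{-1/2}\|T\| .
\]
\end{lemma}
\begin{proof}
(a) Let $b_j=|\Delta_j|+\delta$ and $S_j=\{i:\eta_j(x_i)\ne0\}$.
By Lemma~\ref{lem:basic}(b), all but $Cd$ members of $S_j$ satisfy $|u_j^0\cdot x_i|\le Lb_j$.
By Lemma~\ref{lem:basic}(c), $|S_j|\prec b_jN$, and $|S_j\cap S_k|\prec b_jb_kN$ for $j,k$ in different pairs.
For such $j,k$, Lemma~\ref{lem:basic}(b) gives $\Eh|\eta_j\eta_k(T_j\cdot x)(T_k\cdot x)|\prec b_jb_k|T_j||T_k|$.
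Now expand $\|\Xi^\Delta_T\|_N^2$. The terms within a pair contribute $O(\|T\|^2/n)$.

(b) Split the neurons into $O(L)$ classes of the form $b/2<b_j\le b$, and treat one class.

\emph{Population norm.}
First let $x$ be standard Gaussian.
The Hermite component of $\sigma(u\cdot x)$ of degree $k$ corresponds to a multiple of the tensor $u^{\otimes k}/|u|^{k-1}$.
It vanishes for odd $k\ge3$.
For $k=0,1,2$ it equals $\phi|u|$, $u\cdot x/2$ and $\phi((u\cdot x)^2-|u|^2)/(2|u|)$.
The function $\eta_j\,T_j\cdot x$ is the increment of $\partial_{T_j}\sigma(u\cdot x)$ from $u_j^0$ to $u_j^0+\Delta_j$.

By Taylor expansion, its part of degree at most four is the $j$th term of $\cQ^\Delta_T$, plus symmetrized tensors $Z_j\otimes u_j^0$ with $|Z_j|\le Cb|T_j|$, plus $O(b^2|T_j|)$.
By Lemma~\ref{lem:basic}(a), $|\av{Z\otimes u^0}|^2\prec d^{-1/2}\av{|Z|}^2+\|Z\|^2/n$, which suffices because $d^{-1/2}\le b$.

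The components of degree at least six have covariance $|u||\tilde u|\,\varkappa(u\cdot\tilde u/|u||\tilde u|)$, where $\varkappa$ is analytic on $(-1,1)$ and vanishes to order six at $0$.
Between neurons in different pairs the cosine is $\Op(b)$ and at most $1/2$, so the fourth derivatives of this covariance are $\Op(b^2)$.
The inner product of the two increments is therefore $\Op(b^4|T_j||T_k|)$.
The terms within a pair again contribute $O(\|T\|^2/n)$.

This proves the Gaussian bound.
The function $\Xi^\Delta_T$ is homogeneous in $x$, and $|x|/\sqrt d=1+O(d^{-1/2})$ in every $L^q$.
So passing to the sphere costs $O(d^{-1/2}b\av{|T|})$.

\emph{Empirical norm.}
At most $d$ samples lie on the kink of a given neuron.
By Lemma~\ref{lem:basic}(b), setting $\sigma'(0)=0$ costs $\Op(\delta^2\av{|T|})$.
Normalize $\av{|T|}=1$.
Then $\Xi^\Delta_T-\cQ^\Delta_T$ lies in the convex hull of the single-neuron terms with $|\Delta_j|\le b$ and $|T_j|=1$.
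Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} bound the moments of $\sup(\Eh-\E)|\Xi^\Delta_T-\cQ^\Delta_T|$ by those of the Rademacher supremum over the single-neuron terms.

Let $\epsilon_i$ be the Rademacher signs.
The quadratic part contributes at most $b(\|\Eh[\epsilon xx^\top]\|+|\Eh\epsilon|)\prec b\delta$.
In the other part, clip $T_j\cdot x$ at $\pm L$, which costs $O(\delta^2)$ by Lemma~\ref{lem:basic}(b).
The resulting vectors in $\bR^N$ have squared length at most $L^2|S_j|\prec bN$.
They have a $d^{-10}$-net of size $e^{O(dL)}$, obtained from the sign patterns and a net for $T_j$.
Hoeffding's inequality bounds their contribution by $\Op(\sqrt{bd/N})\prec b^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\Delta=\Delta^*+\rho$, where $\Delta^*$ is $\delta$-flat and $\|\rho\|\le d^{-1/2-\iota}$.
Let $\cQ^*_T=\phi\av{(\Delta^*\cdot x)(T\cdot x)}$.

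(a) If $T$ is $1$-flat, then $\|\Xi^\Delta_T-\cQ^*_T\|_N\prec\delta^{3/2}+\|\rho\|$.

(b) For every $T$, $\|\Xi^\Delta_T-\cQ^*_T\|_N\prec d^{-\iota/6}\delta\|T\|$.
\end{lemma}
\begin{proof}
Suppose first that $|T_j|\le1$ for all $j$.
By Lemma~\ref{lem:flip}(a) and flatness, the neurons with $|\rho_j|>\delta$ contribute $\Op(\|\rho\|+n^{-1/2})$ to both functions.
We discard them.
Choose a deterministic $b\prec\delta$, with $b\ge\delta$, that bounds $|\Delta_j|$ and $|\Delta_j^*\cdot x_i|$ for the others.
Write $[\cdot]_\ell$ for clipping at $\pm\ell$.
With $\sigma'(0)=0$, define $\Psi=\av{\Psi_j}$ by
\[
\Psi_j(x)=\Big(\eta_j(x)1\{|u_j^0\cdot x|\le2Lb\}-\phi[\Delta_j\cdot x]_{2Lb}\Big)[T_j\cdot x]_L+\phi(\Delta_j\cdot u^0_j)(T_j\cdot u^0_j).
\]
The truncations are active with probability $e^{-cL^2}$, so $\|\Psi\|_{L^2}\prec\delta^{3/2}$ by Lemma~\ref{lem:flip}(b).

\emph{The empirical norm of $\Psi$.}
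We use Maurey's sampling argument at each level.
For every $x$ we have $|\Psi_j|\le CL$ and, by Lemma~\ref{lem:basic}(c), $\av{|\Psi_j|}+\av{\Psi_j^2}\prec\delta$.
Fix a dyadic $\ell$ with $\delta^{3/2}\le\ell\prec\delta$.
Let $\tilde\Psi$ be the average of $k$ randomly chosen terms $\Psi_j$.
By Bernstein's inequality, some $k\prec\delta/\ell^2$ makes $|\tilde\Psi(x)-\Psi(x)|\le\ell/4$ with probability $1-N^{-3}$ for each $x$.
So there is a choice for which this holds at all samples, and outside a set of $x$ of measure $1/N$.

Each $\tilde\Psi(x_i)$ is a piecewise polynomial of bounded degree in $3kd$ parameters, with pieces cut out by $O(k)$ linear inequalities.
By Warren's count of sign patterns \cite{Warren}, the sets $S=\{|\tilde\Psi|>\ell/2\}$ have growth function at most $(kN)^{O(kd)}$.
The relative VC inequality \cite[Theorem 5.1]{BBL} then gives $\Ph(S)\le2\mathbb P(S)+CkdL/N$ for all of them. Hence
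\[
\ell^2\,\Ph(|\Psi|>\ell)\le2\ell^2\,\mathbb P(|\Psi|>\ell/4)+\Op(\delta^3).
\]
Summing over $\ell$ gives $\|\Psi\|_N\prec\delta^{3/2}$.

\emph{Removing the truncations.}
On the sample, $\Xi^\Delta_T-\cQ^*_T-\Psi$ consists of four terms.
\begin{itemize}
\item A sign change with $|u_j^0\cdot x_i|>2Lb$ requires $|\rho_j\cdot x_i|>Lb$. By Lemma~\ref{lem:basic}(b), this happens for at most $CN|\rho_j|^2$ samples. The contribution has norm $\Op(\|\rho\|)$.
\item The fraction of neurons with $|u_j^0\cdot x_i|\le2Lb$ that have $x_i$ on their kink is $\Op(\delta)$ for each $i$, and at most $\delta^2$ on average over $i$. The contribution has norm $\Op(\delta^{3/2})$.
\item We have $|[\Delta_j\cdot x_i]_{2Lb}-\Delta_j^*\cdot x_i|\le|\rho_j\cdot x_i|$ and $|\Delta_j\cdot u_j^0|\prec\delta^2+|\rho_j|$. The contribution has norm $\Op(\delta^2+\|\rho\|)$.
\item The last term is $\av{(\eta-\phi\Delta^*\cdot x)(T\cdot x-[T\cdot x]_L)}$.
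\end{itemize}
If $T$ is $1$-flat, we divide it by $d^{C\gamma}$ so that the last term vanishes. This proves (a).

In general, Lemma~\ref{lem:basic}(c) and Markov's inequality give $\av{\eta(x_i)^2}\le C\ell+d\|\rho\|^2/\ell^2$ for every $\ell\ge b$.
Taking $\ell=d^{-2\iota/3}$ makes this $O(d^{-2\iota/3})$.
Also $\Eh(T_j\cdot x-[T_j\cdot x]_L)^2\le C\delta^2$.
By Cauchy--Schwarz over neurons, the last term has norm $\Op(d^{-\iota/3}\delta)$.
So $\|\Xi^\Delta_T-\cQ_T^*\|_N\prec d^{-\iota/3}\delta\max_j|T_j|$.

For (b), apply this bound to the neurons with $|T_j|\le d^{\iota/6}\|T\|$.
On the others $\av{|T|}\le d^{-\iota/6}\|T\|$.
Lemma~\ref{lem:flip}(a) and flatness bound their contribution by $\Op\big((d^{-\iota/6}\delta+\|\rho\|)\|T\|\big)$.
\end{proof}

From here on the argument is deterministic, on the event where Lemmas~\ref{lem:basic}--\ref{lem:lin} hold.

\subsection{The reference trajectory}

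Let $\omega(h)=\phi m(\frac12\sinh2h-h)$, and write $*$ for convolution on $[0,\tau]$.
Define $h_a$ by
\begin{equation}\label{eq:volterra}
h_a=\sk*(\beta A_a-\omega_a),\qquad\omega_a=\omega(h_a).
\end{equation}
Since $\mu$ has finite support, this is a finite system of ordinary differential equations.
Its solution is odd in $A_a$.

\begin{lemma}\label{lem:modes}
If $A_a>0$, then $h_a$ is nondecreasing, $0\le\omega_a\le\beta A_a$, $h_a\le C\beta$ and $e^{h_a}\prec m^{-1/2}$. Equation \eqref{eq:ode} holds.
\end{lemma}
\begin{proof}
Drop the index $a$.
Differentiating \eqref{eq:volterra} gives $h'=2\phi\int X\,d\mu$, where $X(z,0)=\beta(0)A$ and
\[
X'=-zX+\beta'A-2\phi\,\frac{d\omega}{dh}\int X\,d\mu .
\]
Expand $X$ in the orthonormal polynomials of $\mu$, starting with a positive constant.
Multiplication by $-z$ is tridiagonal in this basis, and we choose the signs of the polynomials so that its off-diagonal entries are nonnegative.
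The last term affects only the first diagonal entry.
The source and the initial condition have nonnegative coordinates.
So all coordinates stay nonnegative, and $h'\ge0$.

Let $Y=\beta A-\omega$, so that $Y(0)>0$.
While $Y\ge0$, we have $h'=\sk(0)Y+\sk'*Y\le\sk(0)Y$, and hence $Y'\ge-\frac{d\omega}{dh}\sk(0)Y$.
So $Y$ stays positive.
This gives global existence, $h\le C\beta$ and $m\sinh2h\le C\beta$.

Finally, $h'+h/4=\sk(0)Y+(\sk'+\sk/4)*Y$.
Here $\sk(0)\to2\phi$ and $\int_0^\infty|\sk'+\sk/4|\le2\phi\int|z-\frac14|z^{-1}\mu(dz)\to0$.
Divide by $\beta$, and use $\sqrt n\,dh/dt=h'/\beta$ and $Q=\omega/\beta+O(m)$.
\end{proof}

Let $\bar H=\sum_ah_av_av_a^\top$ and $H=\bar H'$.
Define $\bar\alpha$, with $\bar\alpha(0)=0$, and the reference residual $\alpha^*$ by
\begin{equation}\label{eq:alphastar}
\bar\alpha'=\alpha^*=\beta y-\delta^{-2}\cP,\qquad\cP=\delta^2\Big(K\bar\alpha+\sum_a\omega_a\psi_a\Big).
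\end{equation}
The reference displacement of the neurons and its signed velocity are
\begin{equation}\label{eq:ref}
\Delta^*=(e^{s\bar H}-I-s\bar H)u^0+s\,g^0_{\bar\alpha},\qquad
T^*=s\,\Delta^{*\prime}=H(e^{s\bar H}-I)u^0+g^0_{\alpha^*}.
\end{equation}
With $Z_e=\cosh\bar H-I\succeq0$ and $Z_o=\sinh\bar H-\bar H$, we can write
\begin{equation}\label{eq:parity}
\Delta^*=Z_eu^0+s\,(Z_ou^0+g^0_{\bar\alpha}).
\end{equation}
We measure the speed of this trajectory by
\[
\varpi=e^{-c_1\tau}+e^{-c_1\tau}*\Big(\beta'+\sum_a|\omega_a'|\Big),\qquad c_1=c_0/32 .
\]
The function $e^{c_1\tau}\varpi$ is nondecreasing.
By Lemma~\ref{lem:modes}, $\varpi\prec1$ and $\int\varpi\,d\tau\prec1$.

\begin{lemma}\label{lem:ref}
(a) $\|H\|\le C\varpi$, $\|\alpha^*\|_\infty\prec\varpi$, $|\Eh[\alpha^*\bar x]|\prec\delta^2\varpi$ and $\|\phi B_{\alpha^*}-H\|\prec\delta\varpi$.

(b) $\Delta^*$ is $\delta$-flat, $T^*$ is $\delta\varpi$-flat, and $T^*_j=g_{\alpha^*}(u^0_j)+H\Delta^*_j+\Op(\delta^2\varpi)$.

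(c) In $\|\cdot\|_N$, $J_0(s\Delta^*)+\frac12\cQ^*_{s\Delta^*}=\cP+\Op(\delta^3)$ and $J_0T^*+\cQ^*_{T^*}=\cP'+\Op(\delta^3\varpi)$.
\end{lemma}
\begin{proof}
Equations \eqref{eq:volterra} and \eqref{eq:alphastar} give
\[
h_a'=\beta(0)A_a\sk+\sk*(\beta'A_a-\omega_a'),\qquad
\alpha^*=\beta(0)e^{-\tau K}y+e^{-\tau K}*\Big(\beta'y-\sum_a\omega_a'\psi_a\Big).
\]
The first formula gives $|h_a'|\le C\varpi$, and hence $|\omega_a'|\prec\varpi$.
Next, $\beta'=2\sqrt n\lambda\beta^2\prec1$.
Since $|(1/\beta)'|\le2d^\gamma$, we have $\beta(\tau)\prec\beta(\tau-1)$ for $\tau\ge1$.
As $\lambda$ is nonincreasing, $\beta'(\tau)\prec\int_{\tau-1}^\tau\beta'$.
Thus $\beta'\prec\varpi$ at all times.
Also $\beta(0)\chi\le\varpi$ and $\chi*\varpi\le CL\varpi$.

By linearity, Lemma~\ref{lem:semi} therefore holds for $\alpha^*$, with $(\chi,\sk A_\psi)$ replaced by $(\varpi,H)$.
Integrating in time, it holds for $\bar\alpha$ with $(1,\bar H)$.
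This proves (a).
The matrix terms in \eqref{eq:ref} are flat by Lemma~\ref{lem:basic}(a), since $e^{|h_a|}d^{-1/2}\prec\delta$.
The identity in (b) follows from $Hg^0_{\bar\alpha}=H\bar Hu^0+\Op(\delta^2\varpi)$.

For (c), average \eqref{eq:parity} over each pair, and use \eqref{eq:K} and $\av{g^0_\alpha u^{0\top}}=\phi_dB_\alpha/d$:
\begin{equation}\label{eq:out}
J_0(s\Delta^*)=\delta^2K\bar\alpha+\frac{\phi_d}d\,x^\top Z_ox,\qquad
\tfrac12\cQ^*_{s\Delta^*}=\frac\phi d\,x^\top Z_e(Z_o+\phi_dB_{\bar\alpha})x .
\end{equation}
The matrix $Z_e$ has norm $\Op(m^{-1/2})$ and is supported on the span of the $v_a$.
So replacing $\phi_dB_{\bar\alpha}$ by $\bar H$, and $\phi_d$ by $\phi$, costs $\Op(\delta m^{-1/2}/d)\prec\delta^3$, both in $\|\cdot\|_N$ and in $L^2$.
Since $Z_o+Z_e\sinh\bar H=\frac12\sinh2\bar H-\bar H$, the two expressions then sum to $\cP$.
The derivative of their sum is $J_0T^*+\cQ^*_{T^*}$, and the derivative of the replacement error is $\Op(\delta^3\varpi)$ by (a).
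\end{proof}

\subsection{Stability}

Write $u=u^0+\Delta^*+\rho$, $\br=(\xi,\rho)$ and $\se=\alpha-\alpha^*$.
Both $\br$ and $\se$ vanish at $\tau=0$. Let
\[
\cA(\tau)=\exp\int_0^\tau\|H\|,\qquad R(\tau)=d^\iota\delta^{3/2}\cA(\tau).
\]
The $|h_a|$ are monotone, and at most $r$ of them are distinct.
So $\cA\prec m^{-r/2}$, and \eqref{eq:iota} gives $R\prec d^{-1/2-2\iota}$.
We say that neuron $j$ has \emph{escaped} once $|\br_j|$ has reached $d^{-\iota}$.

\begin{lemma}\label{lem:stab}
At all admissible times, $\|\br\|<R$, $\|\se\|_N\prec\varpi R/\delta$, and fewer than $d^2$ neurons have escaped.
The bounds \eqref{eq:coercive}--\eqref{eq:crude} below also hold.
\end{lemma}
\begin{proof}
We work before the first time at which $\|\br\|=R$ or at least $d^2$ neurons have escaped, and show that neither can happen.

\emph{Step 1: the tangent kernel stays nondegenerate.}
Take any $\alpha_1\in\bR^N$ and let $T=g^0_{\alpha_1}$.
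By \eqref{eq:K}, $\|T\|^2\ge c_0\delta^2\|\alpha_1\|_N^2$. By Lemma~\ref{lem:lin}(b),
\[
\av{g_{\alpha_1}(u)\cdot T}=\|T\|^2+\Eh[\alpha_1\cQ^*_T]+\Op(d^{-\iota/6})\|T\|^2 .
\]
The field $T$ is equal on the two neurons of a pair, so only the first term of \eqref{eq:parity} contributes to $\cQ_T^*$. Hence
\[
\Eh[\alpha_1\cQ_T^*]=\phi\phi_d\,d^{-1}\,\mathrm{tr}(Z_eB_{\alpha_1}^2)\ge0,
\]
and $\|g_{\alpha_1}(u)\|\ge(1-o(1))\|T\|$.
We always have $|g_{\alpha_1}(u_j)|\le C\|\alpha_1\|_N$, so dropping the escaped neurons has a negligible effect. Therefore
\begin{equation}\label{eq:coercive}
\|J^*\alpha_1\|^2\ge\tfrac12c_0\delta^2\|\alpha_1\|_N^2 .
\end{equation}

\emph{Step 2: a crude bound on every neuron.}
By \eqref{eq:flow}, $\alpha'=\beta'y-\delta^{-2}JJ^*\alpha$. With \eqref{eq:coercive} this gives
\begin{equation}\label{eq:path}
\|\alpha\|_N'\le C\beta'-c\|J^*\alpha\|/\delta,\qquad
\|\alpha\|_N+\int_0^\tau\big(\|\alpha\|_N+\|J^*\alpha\|/\delta\big)\le C\beta .
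\end{equation}
Splitting the integral at $t_0$, and using $\beta\,d\tau=dt/\sqrt n$, we also get $\int\|\alpha\|_N\le C+C(t-t_0)_+/\sqrt n$.
By \eqref{eq:adm}, $\int\|\alpha\|_N\le C(1+C_\star L)$.
The norm of each neuron grows at a relative rate of at most $C\|\alpha\|_N$, so
\begin{equation}\label{eq:crude}
|\xi_j|+|u_j|\le d^{C_0},
\end{equation}
where $C_0$ does not depend on $W$.
For large $W$, the escaped neurons therefore contribute at most $d^{-10}\varpi$ to the norm of the field $\sw$ in the next step.

\emph{Step 3: the force on a neuron.}
Let $\Delta=\Delta^*+\rho$. For a neuron that has not escaped, let
\[
E_j=g_{\alpha^*}(u_j)-g_{\alpha^*}(u^0_j)-\phi B_{\alpha^*}\Delta_j+\phi\,(\Eh\alpha^*)(\Delta_j\cdot u_j^0)u_j^0 .
\]
For $T$ supported on these neurons, $\av{T\cdot E}=\Eh[\alpha^*(\Xi^\Delta_T-\cQ^\Delta_T)]$.
By Lemma~\ref{lem:flip}(b), this is at most $\Lambda\big(\av{|T|(|\Delta|+\delta)^{3/2}}+n^{-1/2}\|T\|\big)$ for some $\Lambda\prec\varpi$.
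Take $T_j$ parallel to $E_j$, with length $\nu_j=\big(|E_j|/\Lambda-(|\Delta_j|+\delta)^{3/2}\big)_+$.
The inequality becomes $\sum_j\nu_j^2\le1$.
With Lemma~\ref{lem:ref}(a,b), we obtain
\[
g_{\alpha^*}(u_j)=T_j^*+H\rho_j+\Op\big(\varpi(\delta^{3/2}+|\rho_j|^{3/2}+\nu_j)\big).
\]
Let $\sw=J^*\alpha^*-(0,T^*)$. Since $u_j^0\cdot T_j^*\prec\delta^2\varpi$ and $|Hu_j^0|\prec\delta\varpi$, it follows that
\begin{equation}\label{eq:w}
\sw_j=(0,H\rho_j)+\Op\big(\varpi(\delta^{3/2}+d^{-\iota/2}|\br_j|+\nu_j)\big)
\end{equation}
for these neurons. Including the escaped ones,
\begin{equation}\label{eq:wnorm}
\|\sw-(0,H\rho)\|\prec d^{-\iota/2}\varpi R,\qquad\|\sw\|\prec\varpi R .
\end{equation}

\emph{Step 4: the residual.}
We have $\delta^2\se=\cP-F$, so
\[
\delta^2\se'=-JJ^*\se-J\sw-\big(J(0,T^*)-\cP'\big).
\]
Here $J(0,T^*)=J_0T^*+\Xi^\Delta_{T^*}+\av{\xi\,\sigma'(u\cdot x)\,T^*\cdot x}$.
Lemmas~\ref{lem:lin}(a) and~\ref{lem:ref} give $\|J(0,T^*)-\cP'\|_N\prec\delta\varpi R$.
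Pair the equation with $\se$, and use \eqref{eq:coercive} and \eqref{eq:wnorm}:
\[
\tfrac12\delta^2(\|\se\|_N^2)'\le-\|J^*\se\|^2+\Op(\varpi R)\|J^*\se\|\le-\tfrac14c_0\delta^2\|\se\|_N^2+\Op(\varpi^2R^2).
\]
Since $e^{c_1\tau}\varpi R$ is nondecreasing, this gives $\|\se\|_N\prec\varpi R/\delta$.

\emph{Step 5: the parameters.}
We have $\br'=s(\sw+J^*\se)$, and hence
\begin{equation}\label{eq:energy}
\tfrac12(\|\br\|^2)'=\av{s\,\br\cdot\sw}+\Eh[\se\,J(s\br)].
\end{equation}
The last term is small because $J(s\br)$ is close to the difference of two outputs.
Let $F^*=\av{s\,\sigma((u^0+\Delta^*)\cdot x)}$. By the fundamental theorem of calculus,
\begin{align*}
F^*&=J_0(s\Delta^*)+\int_0^1\Xi^{b\Delta^*}_{s\Delta^*}\,db,\\
J(s\br)-(F-F^*)&=\av{s\,\xi\,\sigma'(u\cdot x)\,\rho\cdot x}+\int_0^1\big(\Xi^{\Delta^*+\rho}_{s\rho}-\Xi^{\Delta^*+b\rho}_{s\rho}\big)\,db .
\end{align*}
By Lemmas~\ref{lem:lin}(a) and~\ref{lem:ref}(c), the first line is $\cP+\Op(\delta^{5/2})$.
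In the second line, Lemma~\ref{lem:lin}(b) compares both terms of the integrand with the same function $\cQ^*_{s\rho}$.
So the second line has norm $\Op(R^2+d^{-\iota/6}\delta R)$. Thus
\[
J(s\br)=-\delta^2\se+\Op(d^{-\iota/6}\delta R)\quad\text{in }\|\cdot\|_N .
\]
The term $-\delta^2\se$ has a favorable sign in \eqref{eq:energy}. With \eqref{eq:wnorm} and Step 4,
\[
\tfrac12(\|\br\|^2)'\le\|H\|\,\|\br\|^2+\Op(d^{-\iota/6}\varpi R^2).
\]
Since $R'=\|H\|R$ and $\int\varpi\prec1$, we get $\|\br\|^2/R^2\prec d^{-\iota/6}$. In particular $\|\br\|\le R/2$.

\emph{Step 6: few neurons escape.}
Until neuron $j$ escapes, \eqref{eq:w} and $|(J^*\se)_j|\le C\|\se\|_N$ give
\[
|\br_j|'\le\big(\|H\|+\Op(d^{-\iota/2}\varpi)\big)|\br_j|+\Op\big(\varpi(R/\delta+\nu_j)\big).
\]
By Gr\"onwall's inequality, $|\br_j|\prec R/\delta+\cA\int\varpi\nu_j$, where we set $\nu_j=0$ after an escape.
Here $R/\delta\prec d^{-2\iota}$ and $\cA\le d^{1/4}$.
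So an escape requires $\int\varpi\nu_j\ge d^{-1/2}$.
By Minkowski's inequality, $\sum_j(\int\varpi\nu_j)^2\le(\int\varpi)^2\prec1$.
Hence at most $\Op(d)$ neurons escape.

The bounds of Steps 5 and 6 extend by continuity to the stopping time, so that time is never reached.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof (Theorem~\ref{thm:ode})]
The claims on $h_a$ and $Q_a$ are in Lemma~\ref{lem:modes}.

\emph{Training error.}
By \eqref{eq:coercive} and \eqref{eq:path}, $\|\alpha\|_N\le C\beta(0)e^{-c\tau}+C\sqrt n\lambda(0)\beta^2$.
Divide by $\beta$, and use $e^{-c\tau}\le C/\tau\le C\sqrt n\beta/t$ and $\sqrt n\beta(0)=N/(\varsigma^2d)$.

\emph{Nonlinear part.}
Let $\tilde\Delta_j=(1+\xi_j)u_j-u_j^0$ if neuron $j$ has not escaped, and $\tilde\Delta_j=0$ otherwise.
By Lemma~\ref{lem:stab} and \eqref{eq:path},
\[
|\tilde\Delta_j|\le Cd^{-\iota},\qquad\|\tilde\Delta-\Delta^*\|\le CR,\qquad\|\tilde\Delta\|\le C\beta\delta .
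\]
In particular $M\|\tilde\Delta\|\le C/\delta$ and $M\|\tilde\Delta\|^2\le C\beta$.
Since $M\le\varsigma^2\sqrt n$, \eqref{eq:crude} shows that resetting the escaped neurons changes $f$ uniformly by $O(d^{2C_0+3}n^{-1/2})=o(1)$.
By homogeneity,
\begin{equation}\label{eq:fexp}
f=MJ_0(s\tilde\Delta)+M\int_0^1\Xi^{b\tilde\Delta}_{s\tilde\Delta}\,db+o(1).
\end{equation}
By Lemma~\ref{lem:kernel}, $\|MP_{\ge2}J_0(s\tilde\Delta)\|_{L^2}\le C\sqrt m$.
By Lemma~\ref{lem:flip}(b), the second term equals $\frac M2\cQ^{\tilde\Delta}_{s\tilde\Delta}+\Op(\delta^{1/2}+d^{-\iota/2})$ in $L^2$.

If $\beta\le d^{-\gamma}$, then $\|M\cQ^{\tilde\Delta}_{s\tilde\Delta}\|_{L^2}\le C\beta$ and $Q_a=O(m)$, so \eqref{eq:fun} holds.
Otherwise $M\prec\delta^{-2}$.
Then replacing $M\cQ^{\tilde\Delta}_{s\tilde\Delta}$ by $M\cQ^*_{s\Delta^*}$ costs $\Op(R/\delta)$.
By \eqref{eq:out}, in both $L^2$ and $\|\cdot\|_N$,
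\[
\frac M2\cQ^*_{s\Delta^*}=\sum_a\frac{\phi m}\beta(\cosh h_a-1)\sinh h_a\;\psi_a+\Op(\delta)=\sum_aQ_a\psi_a+o(1).
\]
This proves \eqref{eq:fun}.

\emph{Affine part.}
Let $\beta\ge1$.
In the integral in \eqref{eq:fexp}, apply Lemma~\ref{lem:lin}(a) to the field $s\Delta^*$ and Lemma~\ref{lem:flip}(a) to the field $s(\tilde\Delta-\Delta^*)$.
This shows that the second term of \eqref{eq:fexp} is $\sum_aQ_a\psi_a+o(1)$ in $\|\cdot\|_N$ as well.
So there is an affine function $f_{\rm aff}$ such that, in both norms,
\[
f=f_{\rm aff}+MP_{\ge2}J_0(s\tilde\Delta)+\sum_aQ_a(\psi_a-1)+o(1).
\]
By Lemma~\ref{lem:kernel} and \eqref{eq:out}, the middle term equals $\beta^{-1}(\frac14I+\cE)\bar\alpha+o(1)$ on the sample.
We have $\|\bar\alpha\|_N\le C\beta$, $\|\cE\|=o(1)$ and $|\Eh[\bar\alpha\bar x]|\prec\delta^2$.
Hence $\Eh[(f-f_{\rm aff})\bar x]=o(1)$.
Also $\Eh[(y-f)\bar x]=\beta^{-1}\Eh[(\alpha^*+\se)\bar x]=o(1)$.
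So $f_{\rm aff}$ is within $o(1)$ of the least squares affine fit to the labels.
This fit converges in probability to $P_{\le1}f_*$, because $N\gg d$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:curve})]
By Theorem~\ref{thm:ode}, $\cR\ge\cS(0)+2\sum_a(A_a-Q_a)^2-o(1)$, with equality up to $o(1)$ when $\beta\ge1$.
Fix a mode with $A=A_a>0$; negative modes are symmetric.
In this proof and the next, dots and durations refer to the time $t/\sqrt n$.
Fix a small $\varepsilon'>0$.

Since $Q$ is bounded, $h\le\frac12\log(\beta/m)+C$ when $\beta\ge1$.
So whenever $\beta\to\infty$, \eqref{eq:ode} gives
\begin{equation}\label{eq:grow}
\dot h\ge2\phi(A-\vartheta_t-Q)-o(1).
\end{equation}
Suppose that $Q\ge\varepsilon'$.
From $\sinh2h\le2he^{2h}\le C\beta e^{2h}$ we get $h\ge\frac12\log(1/m)-O(1)$.
Therefore $\beta\ge cL$ and $h=\frac12\log(\beta/m)+O(1)$.
Differentiating $\log Q$ now gives a logistic equation, which holds for any schedule:
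\begin{equation}\label{eq:logistic}
\dot Q=4\phi\,Q\,\big(A-\vartheta_t-\vartheta_\lambda-Q+o(1)\big)\qquad\text{when }Q\ge\varepsilon'.
\end{equation}

(a) The barrier $(A-\vartheta_t-\vartheta_\lambda)_++\varepsilon'$ is nondecreasing in time.
By \eqref{eq:logistic}, $Q$ decreases whenever it is at or above this barrier.
Since $Q(0)=0$, it stays below.

(b) The claim on the training loss is part of Theorem~\ref{thm:ode}.
By (a), it remains to bound $Q$ from below when $\vartheta_t\le A-2\varepsilon'$.
In that case $\beta\asymp L$.
Consider the preceding interval of duration $CL/\varepsilon'$.
On it the threshold changes by $o(1)$, because $\lambda\sqrt nL\to0$.
If $Q$ stayed below $A-\vartheta_t-\varepsilon'$ throughout, \eqref{eq:grow} would push $h$ above its upper bound.
So $Q$ reaches this level, and by \eqref{eq:logistic} it does not fall below it again.

(c) At time $t_0$ we have $h=O(1)$.
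The interval from $t_0$ to $t$ has duration $\gamma'L/(4\phi\vartheta_\lambda)$, and $\dot h\le2\phi A+o(1)$ on it.
So $2h\le(A/\vartheta_\lambda+o(1))\gamma'L$, whereas $\log(\beta/m)=(\gamma'+2-\kappa+o(1))L$.
If $\lim A<\bar\vartheta$, this forces $Q\to0$.

Suppose that $\lim A>\bar\vartheta$.
After a duration $O(\log L)$ from $t_0$ we have $\beta\ge L^2$, and so $\vartheta_t=o(1)$.
From then on $\dot h\ge2\phi(A-\varepsilon')-o(1)$ while $Q\le\varepsilon'$.
For small $\varepsilon'$, the same comparison shows that $Q$ reaches $\varepsilon'$ with a duration of order $L$ still to go.
By \eqref{eq:logistic}, $Q=A-\vartheta_\lambda+o(1)$ at time $t$.
\end{proof}

\begin{proof}[Proof (Corollaries~\ref{cor:opt} and~\ref{cor:auto})]
In Corollary~\ref{cor:opt} we have $\vartheta_\lambda=(1+b)\varepsilon$, and both lower bounds follow from Theorem~\ref{thm:curve}(a).
For the equality, take the time at which $\beta=d^{\gamma'}$, with $\gamma'=4\varepsilon/A_{\min}$.
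It is at most $T$, because $b\ge\gamma'/2$ and $c_*\ge L$.
For small $\varepsilon$ it is admissible and $\bar\vartheta<A_{\min}$.
So Theorem~\ref{thm:curve}(c) applies.

In Corollary~\ref{cor:auto} the first phase has duration $o(1)$.
Afterwards $\vartheta_t=\varepsilon$ and $\vartheta_\lambda=0$, and all times are admissible.
By \eqref{eq:grow}, each $|Q_a|$ reaches $\varepsilon$ within a duration
\[
(1+o(1))\,\frac{\log(1/m)}{4\phi(A_{\min}-2\varepsilon)} .
\]
The stated time corresponds to the duration $\log(1/m)/(2\phi A_{\min})$, which is longer by an amount of order $L$.
By \eqref{eq:logistic}, $|Q_a|=|A_a|-\varepsilon+o(1)$ from then on.
For a constant $\lambda$ to attain this error, Theorem~\ref{thm:curve}(a) requires $\vartheta_\lambda\le\varepsilon+o(1)$ and $t\ge c_*/\lambda$.
Together these give $t\ge(1-o(1))T$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:kernel})]
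For $k\ge2$, the harmonics of degree $k$ form an irreducible representation of the orthogonal group, of dimension $D_k\ge d^2/2$.
By Schur's lemma, the rotated $P_kf_*$ has isotropic second moment in this space.
The function $P_k\hat f$ lies in a subspace of dimension at most $N$ that is independent of the rotation.
So $\E\|P_k(\hat f-f_*)\|_{L^2}^2\ge(1-N/D_k)\|P_kf_*\|_{L^2}^2$.
Summing over $k\ge2$ completes the proof.
\end{proof}

\end{document}
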